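\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Beta}{\mathrm{Beta}}

\title{Priors with composition posteriors\\ and exchangeable learning rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
James showed that the posterior of a Gibbs-type prior of index $0<\alpha<1$ is a
composition: random masses are placed at independent draws from a random mixture of the
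base measure and the observed values. We characterize all species sampling priors, with
non-atomic base measure and point masses excluded, that have such a posterior for every
sample. They are exactly the priors whose samples can be generated by the recursion
$Q_n=(1-B_n)Q_{n-1}+B_n\delta_{X_n}$, with random learning rates $B_n\in[0,1)$ chosen
before the draws. The law of the rates is unique, and it is obtained by transposing the
integer partitions that index the moments of the stick-breaking residuals. A prior belongs
to the class if and only if its transposed moments are those of a nonincreasing random
sequence in $[0,1]$. Still for a non-atomic base measure, we show that the recursion with
arbitrarily dependent rates is exchangeable if and only if the rates obey an explicit
reordering rule. Independent rates that are not all zero give precisely the Pitman--Yor
processes. The class is strictly larger than that of Gibbs-type priors of index
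$0\le\alpha<1$, and its members discover species at least at a logarithmic rate.
\end{abstract}

\noindent\textbf{AMS subject classifications.} Primary 60G09, 60C05; secondary 60G57, 62F15.

\noindent\textbf{Keywords.} Posterior distributions, Gibbs-type priors, Pitman--Yor process,
randomly reinforced urns, stick-breaking, coagulation.

\section{Introduction}

Let $X_1,X_2,\ldots$ be iid from an unknown probability measure $P$ on a Polish space
$\Xi$, and let $H$ be a non-atomic prior guess for $P$. Ferguson's Dirichlet process
$\mathrm{DP}(\theta H)$ \cite{Ferg} owes much of its success to the way it learns. Its
prediction rule \cite{BM} can be written
\begin{equation}\label{rec}
Q_0=H,\qquad X_n\sim Q_{n-1},\qquad Q_n=(1-B_n)Q_{n-1}+B_n\delta_{X_n},
\end{equation}
with learning rates $B_n=1/(\theta+n)$, and its posterior is a Dirichlet process centered
at $Q_n$. Thus the posterior is built in the same way as the prior, with $H$ replaced by a
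mixture of $H$ and the data.

The Gibbs-type priors \cite{GP,Pit03}, which include the Pitman--Yor process
\cite{PPY,PY}, are a standard extension of the Dirichlet process to populations with power
law behavior; see the survey \cite{DeBlasi}. James \cite{James} gave two descriptions of
their posterior for $0<\alpha<1$. The first separates the observed species from the
unobserved ones, and it has a counterpart for every species sampling model \cite{Pit96a}.
The second, \cite[Theorem 3.2]{James}, says that given a sample with distinct values
$\tilde X_1,\ldots,\tilde X_k$ the posterior is the law of
\begin{equation}\label{comp}
F\circ\Big(q_0H+\sum_{j=1}^kq_j\delta_{\tilde X_j}\Big),
\end{equation}
for a specified random pair $(F,q)$. Here $F\circ Q$ places the masses of $F$ at iid draws
from $Q$. This is the feature of the Dirichlet process noted above, and in \cite{James} it
comes from special properties of stable subordinators. We ask which priors have a posterior
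of the form \eqref{comp}, with no restriction on the law of $(F,q)$.

A second question concerns \eqref{rec}. Recursions of this kind are used to specify a model
directly through its predictions \cite{BDPR,FHW}. Versions with independent random
reinforcements or independent beta rates were introduced in \cite{BCL,Airoldi} as
alternatives to exchangeable models. For which random rates, dependent or not, is
\eqref{rec} exchangeable, so that it comes from a prior?

We answer both questions and show that they have the same answer. Among species sampling
priors with non-atomic $H$ that are almost surely not point masses, \eqref{comp} holds for
every sample if and only if the sample can be generated by \eqref{rec}. Whether this is so
can be read from the prior. Let $R_g$ be the mass that remains after the first $g$ species
are removed. The condition is that there be a random sequence $1\ge Y_1\ge Y_2\ge\cdots\ge0$ with
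\begin{equation}\label{dual}
\E\Big[\prod_jR_{\lambda_j}\Big]=\E\Big[\prod_iY_{\lambda'_i}\Big]
\qquad\text{for every integer partition }\lambda_1\ge\lambda_2\ge\cdots,
\end{equation}
where $\lambda'_i=\#\{j:\lambda_j\ge i\}$ is the transposed partition. The rates are then
unique in law and are given by $Y_n=(1-B_1)\cdots(1-B_n)$. On the side of the rates, put
$S_n=1/Y_n$. The recursion is exchangeable if and only if, given the unordered increments
of $S_0,\ldots,S_n$, each ordering of them has probability proportional to
$S_1\cdots S_{n-1}$. We deduce that the only exchangeable recursions with independent rates,
other than iid sampling from $H$, are those of the Pitman--Yor processes.

Some instances of these equivalences are known. That the Pitman--Yor process has beta rates
follows by iterating the coagulation identity of Dong, Goldschmidt and Martin \cite{DGM},
and the same variables occur in urn representations of preferential attachment trees
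\cite{BBCS,Sen}. The dual fragmentation was extended to Gibbs partitions in \cite{HJL}, and
its connection with \eqref{comp} is pointed out in \cite{James}. Sariev and Savov \cite{SS}
characterized exchangeability for urns whose reinforcement is a fixed function of the color
drawn. Our reordering rule and our characterization of the Pitman--Yor process are analogues
of Pitman's theorems on invariance under size-biased permutation \cite{Pit96b}. To our
knowledge the converse to James's representation, the criterion \eqref{dual}, and the
classification of exchangeable random rates are new.

\subsection{Outline}
Section 2 fixes notation and shows that the components of \eqref{comp} are identifiable.
Section 3 contains the two descriptions of the class, their proofs, and the consequences for
independent rates and for the number of species. Section 4 treats the Gibbs-type priors and
two families that lie outside the Gibbs class.

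\section{Species sampling models, compositions and learning rates}

Let $F=(f_1\ge f_2\ge\cdots)$ be nonnegative masses with $f_0:=1-\sum_{i\ge1}f_i\ge0$. For a
probability measure $Q$ put
\[
F\circ Q=\sum_{i\ge1}f_i\delta_{Z_i}+f_0Q,\qquad Z_i\overset{iid}\sim Q .
\]
One samples from $F\circ Q$ by drawing Kingman's paintbox partition for $F$ and giving its
blocks iid values from $Q$. A \emph{species sampling model} is $P=F\circ H$ with $F$ random.
Throughout, $H$ is non-atomic. The ties in a sample $X=(X_n)$ from $P$ form an exchangeable
partition $\Pi$ of $\N$, whose law determines that of $P$. We write $\Pi_n$ for its
restriction to $[n]$, $K_n$ for the number of blocks of $\Pi_n$, and $D_n=\{K_n=n\}$. Blocks
are always listed in order of their least elements. By Kingman's theorem
\cite[Chapter 2]{Pit06},
\begin{equation}\label{K}
\text{an exchangeable partition with finitely many blocks a.s.\ has no singleton block.}
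\end{equation}

Let $\tilde X_1,\tilde X_2,\ldots$ be the distinct values in order of appearance. The
stick-breaking residuals are $R_0=1$ and $R_g=1-\sum_{j\le g}P\{\tilde X_j\}$, where the sum
is over those $\tilde X_j$ that exist. If $\pi$ is a partition of $[N]$ with block sizes
$n_1,\ldots,n_k$, then by \cite{Pit95}
\begin{equation}\label{Phi}
\PP(\Pi_N=\pi\mid R_1,R_2,\ldots)=\Phi_\pi:=\prod_{j=1}^kR_{j-1}(R_{j-1}-R_j)^{n_j-1}.
\end{equation}

\begin{defn}
$P$ has a \emph{composition posterior} at sample size $n$ if, on a possibly enlarged
probability space, there are random masses $F$ and a random probability vector
$q=(q_0,\ldots,q_{K_n})$ such that, given $(X_1,\ldots,X_n,F,q)$, $P$ has the law of
\eqref{comp}. It has a composition posterior \emph{for samples without ties} if this holds
on the event $D_n$.
\end{defn}

\subsection{The recursion and its genealogy}
\emph{Learning rates} are a random sequence $B=(B_n)$ in $[0,1)$ with any joint law. The
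recursion \eqref{rec} is run conditionally on $B$. Put
\[
\beta_n=1-B_n,\qquad S_n=\frac1{\beta_1\cdots\beta_n},\qquad W_n=S_n-S_{n-1},\qquad S_0=W_0=1 .
\]
Then $Q_n=(H+\sum_{i=1}^nW_i\delta_{X_i})/S_n$, so \eqref{rec} is an urn with random
reinforcements $W_i$. For a vector $w$ we write $s_j=1+w_1+\cdots+w_j$.

Given $B$, let $J_1,J_2,\ldots$ be independent with $\PP(J_t=i\mid B)=W_i/S_{t-1}$ for
$0\le i<t$. Draw $X_t$ afresh from $H$ if $J_t=0$, and set $X_t=X_{J_t}$ otherwise. This
realizes \eqref{rec}. Let $\rho_n$ be the partition of $\{n+1,n+2,\ldots\}$ generated by the
links $\{t,J_t\}$ with $J_t>n$. Its blocks have as least elements the $t>n$ with $J_t\le n$,
and $\rho_0=\Pi$.

For a partition $\rho$ of $\{n+1,n+2,\ldots\}$ and $b\in[0,1]$, let $M_b\rho$ be the partition
of $\{n,n+1,\ldots\}$ obtained by selecting each block independently with probability $b$
and merging the selected blocks with $\{n\}$. This is the coagulation step of \cite{DGM}.
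The following facts hold conditionally on $B$.
\begin{enumerate}
\item[(G1)] $\rho_n$ is independent of $X_1,\ldots,X_n$ and is, after a shift, the partition
generated by the rates $B_{n+1},B_{n+2},\ldots$. Given $\rho_n$ and $X_1,\ldots,X_n$, its
blocks receive iid values from $Q_n$.
\item[(G2)] $\rho_{n-1}=M_{B_n}\rho_n$, with selections independent of $\rho_n,\rho_{n+1},\ldots$.
\item[(G3)] For any partition $\rho$ of $\{n+1,n+2,\ldots\}$, the restriction of
$M_{B_1}\cdots M_{B_n}\rho$ to $[n]$ has the law of $\Pi_n$.
\end{enumerate}
The first two hold because, given $J_t\le n<t$, the index $J_t$ equals $i$ with probability
$W_i/S_n$. The third follows from (G2), since $M_b$ commutes with restriction to an initial
segment.

\subsection{Identifiability}
Let $k\ge0$ and $w\in[0,\infty)^k$, and let $\rho$ be a partition of $\{k+1,k+2,\ldots\}$
with infinitely many blocks. Give the blocks iid types in $\{0,\ldots,k\}$, with
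probabilities proportional to $(1,w_1,\ldots,w_k)$. For $1\le j\le k$ merge the blocks of
type $j$ with $\{j\}$, and leave the blocks of type $0$ alone. Call the resulting partition
of $\N$ $C_k(\rho,w)$. It is the partition that \eqref{comp} produces after $k$ distinct
observations, with $w_j=q_j/q_0$.

\begin{lem}\label{ident}
Let $m$ be a measure on such pairs $(\rho,w)$ with $\int s_k^{-1}dm<\infty$. Then $m$ is
determined by the distribution of $C_k(\rho,w)$ under $m$, restricted to $D_{k+1}$.
\end{lem}

\begin{proof}
The case $k=0$ is trivial. Otherwise we use the arrivals of new species as a clock. Let $G_j$
be the number of blocks of type $0$ that precede the first block of type $j$, with
$G_j=\infty$ if there is no block of type $j$. This is a function of $C_k(\rho,w)$. Fix
$N\ge1$, a partition $\pi$ of $I=\{k+1,\ldots,k+N\}$, and integers
$g_1\ge\cdots\ge g_k\ge N$, and put $g_{k+1}=0$. Consider the event that $G_j\ge g_j$ for
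all $j$ and that $C_k(\rho,w)$ restricts to $\pi$ on $I$. On this event the first $N$ blocks
of $\rho$ have type $0$. So the event lies in $D_{k+1}$, and on it $\rho$ and $C_k(\rho,w)$
agree on $I$. Type $0$ occurs before all of the types $1,\ldots,j$ with probability $1/s_j$.
Hence, given $(\rho,w)$, the event has probability
\[
\I\{\rho|_I=\pi\}\prod_{j=1}^ks_j^{-(g_j-g_{j+1})}.
\]
We therefore know all joint moments of $(1/s_1,\ldots,1/s_k)\in(0,1]^k$ under the finite
measure $s_k^{-N}\I\{\rho|_I=\pi\}\,m$. As $N$ and $\pi$ vary, these determine $m$.
\end{proof}

\section{Priors with composition posteriors}

\subsection{A first description: transposed stick-breaking}

\begin{thm}\label{thm1}
Let $P$ be a species sampling model with non-atomic base measure $H$, and suppose that $P$
is almost surely not a point mass. The following are equivalent.
\begin{enumerate}
\item[(a)] $P$ has a composition posterior at every sample size.
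\item[(b)] At every sample size, $P$ has a composition posterior for samples without ties.
\item[(c)] A sample from $P$ has the law of the recursion \eqref{rec}, for some learning rates $B$.
\item[(d)] There is a random sequence $1\ge Y_1\ge Y_2\ge\cdots\ge0$ that satisfies \eqref{dual}.
\end{enumerate}
In that case $\Pi$ has infinitely many blocks almost surely, the law of $B$ is unique, and
$(Y_n)\overset d=(1/S_n)$.
\end{thm}

\begin{rem}\label{rem:cm}
Condition (d) is an explicit family of inequalities. Every monomial in $y_1,y_2,\ldots$ is
$\prod_iy_{\lambda'_i}$ for exactly one $\lambda$, so
$L(\prod_iy_{\lambda'_i})=\E[\prod_jR_{\lambda_j}]$ defines a linear functional $L$. By the
Hausdorff moment theorem for a simplex, (d) says that
\[
L\big((1-y_1)^{r_0}(y_1-y_2)^{r_1}\cdots(y_{n-1}-y_n)^{r_{n-1}}y_n^{r_n}\big)\ge0
\]
for all $n$ and all integers $r_i\ge0$. In particular the mean truncation error of the
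stick-breaking series, $\E[R_g]=\E[(1-B_1)^g]$, must be completely monotone in $g$.
\end{rem}

\subsection{A second description: exchangeable learning rates}

For a partition $\pi=\{A_1,\ldots,A_k\}$ of $[n]$, the genealogy gives
\begin{equation}\label{lik}
\PP(\Pi_n=\pi\mid B)=\ell_\pi(W):=\frac1{S_1\cdots S_{n-1}}
\prod_{j=1}^k\ \prod_{\substack{t\in A_j\\ t>\min A_j}}\ \sum_{\substack{i\in A_j\\ i<t}}W_i .
\end{equation}
So the law of $(W_1,\ldots,W_n)$ on the event $D_n$ is
\[
\nu_n(dw)=\frac{\PP((W_1,\ldots,W_n)\in dw)}{s_1\cdots s_{n-1}}.
\]

\begin{thm}\label{thm2}
Let $H$ be non-atomic and let $B$ be any random sequence in $[0,1)$. The following are
equivalent.
\begin{enumerate}
\item[(i)] The sequence $X$ generated by \eqref{rec} is exchangeable.
\item[(ii)] For every $n$, the measure $\nu_n$ is symmetric.
\item[(iii)] For every $m\ge1$, the law of $(W_i)_{i\ge1}$ under the measure $S_m^{-1}\PP$
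is invariant under the exchange of $W_m$ and $W_{m+1}$.
\end{enumerate}
In that case the EPPF is $p(n_1,\ldots,n_k)=\E[\ell_\pi(W)]$, and $\rho_n$ is exchangeable
given $W_1,\ldots,W_n$. Let $F_n$ be its ranked frequencies. Given a sample with
$\Pi_n=\pi$, the posterior of the directing measure $P$ is the law of
\begin{equation}\label{post}
F_n\circ\frac{H+\sum_{i=1}^nW_i\delta_{X_i}}{S_n},
\end{equation}
where $(W_1,\ldots,W_n,F_n)$ has density $\ell_\pi(W)/\E[\ell_\pi(W)]$ with respect to its
prior law.
\end{thm}

Together the theorems give a bijection between the priors of Theorem \ref{thm1} and the laws
of nonnegative sequences $(W_i)$ that satisfy (ii).

\subsection{Proof of Theorems \ref{thm1} and \ref{thm2}}

\begin{proof}[Proof of Theorem \ref{thm2}]
Exchanging $W_m$ and $W_{m+1}$ changes $S_m$ and no other $S_j$. Adjacent transpositions
generate the symmetric group, so (ii) and (iii) are equivalent.

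Suppose (ii). By \eqref{lik}, $\PP(\Pi_n=\pi)$ is the $\nu_n$-integral of a product over the
blocks. Each factor is a polynomial in the coordinates indexed by that block, and the
polynomial depends only on the size of the block. By the symmetry of $\nu_n$ the integral
depends only on the multiset of block sizes. Given $\Pi$ the distinct values are iid from
$H$, so (i) holds.

Suppose (i). We first show that
\begin{equation}\label{div}
\sum_{t}1/S_t=\infty\quad\text{a.s.}
\end{equation}
Consider a value of $B$ for which the series converges. Then $J_t=0$ only finitely often, so
$\Pi$ has finitely many blocks. Choose $m$ with $S_{m-1}>1$. The conditional probability that
$J_m=0$ and $J_t\notin\{0,m\}$ for all $t>m$ is
\[
\frac1{S_{m-1}}\prod_{t>m}\Big(1-\frac{1+W_m}{S_{t-1}}\Big)>0 .
\]
On that event $\{m\}$ is a block of $\Pi$. By \eqref{K} such values of $B$ form a null set,
which proves \eqref{div}. Hence $J_t=0$ infinitely often, and every $\rho_n$ has infinitely
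many blocks.

Let $m_n$ be the law of $(\rho_n,(W_1,\ldots,W_n))$ on the event $D_n$. By (G1), the law of
$\Pi$ on $D_n$ is that of $C_n(\rho,w)$ under $m_n$. A permutation of $[n]$ leaves the former
unchanged, and it acts on the latter by permuting the coordinates of $w$. By Lemma
\ref{ident}, $m_n$ is invariant under permutations of $w$. Its $w$-marginal is $\nu_n$, so
(ii) holds.

Finally, (iii) for $m>n$ says that the rates $B_{n+1},B_{n+2},\ldots$ satisfy (iii)
conditionally on $W_1,\ldots,W_n$. Thus $\rho_n$ is exchangeable given $W_1,\ldots,W_n$.
Given these variables, $\rho_n$ is also independent of $X_1,\ldots,X_n$. By Kingman's theorem
and (G1), conditionally on $(X_i,W_i)_{i\le n}$ and $F_n$, the sequence
$X_{n+1},X_{n+2},\ldots$ is a sample from $F_n\circ Q_n$. Its directing measure is $P$.
Bayes' formula with the likelihood \eqref{lik} now gives \eqref{post}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
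Theorem \ref{thm2} gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is trivial. Under (c),
$\Pi$ has infinitely many blocks by \eqref{div}.

\smallskip\noindent\emph{(b)$\Rightarrow$(c).}
For the pair $(F,q)$ at sample size $n$, let $\rho$ be a paintbox partition of
$\{n+1,n+2,\ldots\}$ for $F$. First take $n=1$. Since $P$ is not a point mass, $q_0>0$ a.s.
If $\rho$ has finitely many blocks, then with positive conditional probability they all take
their values from $H$. In that case $\Pi$ has finitely many blocks and contains $\{1\}$. By
\eqref{K}, $\rho$ therefore has infinitely many blocks a.s., and so does $\Pi$. It follows
that, for every $n$, a.s.\ on $D_n$ we have $q_0>0$ and $\rho$ has infinitely many blocks.

Put $w_j=q_j/q_0$. Let $m_n$ be the law of $(\rho,w)$ on $D_n$, and let $m_0$ be the law of
$\Pi$. The law of $\Pi$ on $D_n$ is that of $C_n(\rho,w)$ under $m_n$.

We compare $m_{n+1}$ with $m_n$. For $(\rho,w)$ at level $n+1$, put $b=w_{n+1}/s_{n+1}<1$,
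$\rho'=M_b\rho$ and $w'=(w_1,\ldots,w_n)$. Then $\rho'$ has infinitely many blocks. Moreover
$C_{n+1}(\rho,w)$ has the law of $C_n(\rho',w')$ conditioned on the first block of $\rho'$
having type $0$. That event is $D_{n+1}$, and it has probability $1/s_n$. Let $m'$ be the
distribution of $(\rho',w')$ under $s_nm_{n+1}$. Then, on $D_{n+1}$, the distribution of
$C_n$ under $m'$ is the law of $\Pi$. The same is true under $m_n$. By Lemma \ref{ident},
$m'=m_n$.

Set $\mu_n=s_1\cdots s_{n-1}m_n$. We have shown that $(\rho',w')$ has distribution $\mu_n$
under $\mu_{n+1}$. So each $\mu_n$ is a probability measure, and their $w$-marginals are
consistent. They define a sequence $(W_i)$, and hence rates $B_i=W_i/S_i$. By iteration, $\Pi$
has the law of $M_{B_1}\cdots M_{B_n}\rho$ under $\mu_n$. By (G3), $\Pi_n$ has the law given
by the recursion. This holds for every $n$, which proves (c).

\smallskip\noindent\emph{(c)$\Rightarrow$(d).}
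Let $\lambda$ have $n$ parts. Let $A$ be the event that, for each $j\le n$, $X_j$ is not among
the first $\lambda_j$ distinct values of $X_{n+1},X_{n+2},\ldots$. Conditioning on $P$ and on
this shifted sequence gives $\PP(A)=\E[\prod_jR_{\lambda_j}]$.

We compute $\PP(A)$ again from (G2). For $t\le n$, let $\sigma_t$ be the restriction of
$\rho_t$ to $\{n+1,n+2,\ldots\}$; it has infinitely many blocks. Let $A_t$ be the event that
none of the first $\lambda_t$ blocks of $\sigma_t$ is selected in the step from $\rho_t$ to
$\rho_{t-1}$. Suppose that all the $A_t$ occur. Since $\lambda_t\ge\lambda_j$ for $t\le j$,
the first $\lambda_j$ blocks of $\sigma_j$ are untouched by the steps $j,j-1,\ldots,1$. They
are therefore the first $\lambda_j$ blocks of $\sigma_0$, and none of them is joined to $j$.
So $A$ occurs. Conversely, if $A_j$ fails, then $j$ is joined to one of the first $\lambda_j$
blocks of $\sigma_j$. Merging cannot increase the rank of a block, so $A$ fails. Hence
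\[
\PP(A)=\PP\Big(\bigcap_{t\le n}A_t\Big)=\E\Big[\prod_j\beta_j^{\lambda_j}\Big]
=\E\Big[\prod_iS_{\lambda'_i}^{-1}\Big].
\]
This is \eqref{dual} with $Y_n=1/S_n$. As \eqref{dual} fixes all joint moments of a bounded
sequence, the uniqueness statements follow.

\smallskip\noindent\emph{(d)$\Rightarrow$(c).}
Put $Y_0=1$, $\beta_n=Y_n/Y_{n-1}$ with $0/0=0$, and $B_n=1-\beta_n\in[0,1]$. For $n\ge0$
define a linear map $\mathcal T_n$, from formal polynomials in $R_1,R_2,\ldots$ to bounded
random variables, by
\[
\mathcal T_n\Big(\prod_jR_{\lambda_j}\Big)=\prod_j\beta_{n+j}^{\lambda_j}
\qquad(\lambda_1\ge\lambda_2\ge\cdots).
\]
Then \eqref{dual} reads $\E[\Psi]=\E[\mathcal T_0\Psi]$ for all polynomials $\Psi$. If $\Psi$
involves only $R_1,\ldots,R_k$ and $g\ge k$, then
\begin{equation}\label{shift}
\mathcal T_n(R_g\Psi)=\beta_{n+1}^g\,\mathcal T_{n+1}\Psi .
\end{equation}

Call a real function on finite partitions a \emph{signed law} if it has total mass one and is
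consistent under restriction from $[N+1]$ to $[N]$. The polynomials $\Phi_\pi$ of \eqref{Phi}
satisfy these conditions identically. Hence
\[
p_n(\pi)=\E[\mathcal T_n\Phi_\pi\mid\beta_1,\ldots,\beta_n]
\]
is a random signed law, and $p_0$ is the law of $\Pi$. We do not need to know that $p_n$ is
nonnegative.

We claim that $p_n(\pi)$ depends only on the multiset of block sizes. Let $\pi,\pi'$ be
partitions of $[N]$ into $k$ blocks that differ by a permutation of $[N]$, and put
$\Psi=\Phi_\pi-\Phi_{\pi'}$. On $\{K_N=k\}$, permuting $X_1,\ldots,X_N$ does not change $R_g$
for $g\ge k$. By exchangeability, \eqref{Phi} and \eqref{shift},
\[
0=\E\Big[\Psi\prod_{j=1}^nR_{g_j}\Big]
=\E\Big[\mathcal T_n\Psi\prod_{j=1}^n\beta_j^{g_j}\Big]
\qquad(g_1\ge\cdots\ge g_n\ge k).
\]
The last product runs through $Y_n^k$ times all monomials in $Y_1,\ldots,Y_n$. So
$p_n(\pi)=p_n(\pi')$ a.s.\ on $\{Y_n>0\}$. On $\{Y_n=0\}$ all later $\beta_j$ vanish, and both
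sides equal $\I\{k\le1\}$. This proves the claim.

The operator $M_b$ acts linearly on signed laws, once the ground sets are identified by a
shift. We claim next that
\begin{equation}\label{step}
p_n=\E[M_{B_{n+1}}p_{n+1}\mid\beta_1,\ldots,\beta_n].
\end{equation}
Both sides are signed laws that are invariant under permutations fixing $1$. For such a law,
write $r(m;\mathbf n)$ for the value at a partition in which the block of $1$ has size $m$
and the other blocks have sizes $\mathbf n=(n_1,\ldots,n_k)$. Consistency gives
\[
r(m+1;\mathbf n)=r(m;\mathbf n)-r(m;(\mathbf n,1))-\sum_{j=1}^kr(m;\mathbf n+e_j),
\]
so it suffices to compare the two sides of \eqref{step} when $m=1$. Let $\pi$ have block sizes
$\mathbf n$. Appending a singleton to $\pi$ multiplies $\Phi_\pi$ by $R_k$. By the first claim
and \eqref{shift}, the left side gives
\[
\E[\mathcal T_n(R_k\Phi_\pi)\mid\beta_1,\ldots,\beta_n]
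=\E[\beta_{n+1}^k\,p_{n+1}(\pi)\mid\beta_1,\ldots,\beta_n].
\]
The right side gives the same value, because the new element stays alone exactly when none of
the $k$ blocks is selected. This proves \eqref{step}.

Iterating, $p_0=\E[M_{B_1}\cdots M_{B_N}p_N]$. On partitions of $[N]$ the right side depends on
$p_N$ only through its total mass, which is one. Thus $\Pi_N$ has the law described in (G3).

It remains to exclude rates equal to one. Suppose that with positive probability $m$ is the
first index with $B_m=1$. For such $B$ and any $N\ge m$, the partition
$\{\{1\},\ldots,\{m-1\},\{m,\ldots,N\}\}$ has conditional probability $Y_1\cdots Y_{m-1}>0$,
which does not depend on $N$. So $\Pi=\{\{1\},\ldots,\{m-1\},\{m,m+1,\ldots\}\}$ with positive
probability. For $m=1$ this makes $P$ a point mass, and for $m\ge2$ it contradicts \eqref{K}.
Hence all $B_n<1$ a.s., and (c) follows from (G3).
\end{proof}

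\begin{rem}
If $H$ has atoms, write it as the image of a uniform law. The recursion commutes with this
map, so condition (ii) still implies exchangeability. We do not claim that (ii) is necessary
for such $H$.
\end{rem}

\subsection{Recovering the Pitman--Yor process}

Recall that the Pitman--Yor process with parameters $0\le\alpha<1$ and $\theta>-\alpha$ is the
species sampling model whose ratios $R_i/R_{i-1}$ are independent
$\Beta(\theta+i\alpha,1-\alpha)$ variables \cite{PPY,PY}.

\begin{thm}\label{thm3}
Let $P$ satisfy the assumptions and the equivalent conditions of Theorem \ref{thm1}, and
suppose that $P$ is not almost surely equal to $H$. The following are equivalent.
\begin{enumerate}
\item[1.] $P$ is a Pitman--Yor process.
\item[2.] The rates $B_1,B_2,\ldots$ are independent.
\item[3.] $B_1$ is independent of $(B_2,B_3,\ldots)$.
\item[4.] In the posterior \eqref{comp} after one observation, $F$ and $q$ are independent.
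\end{enumerate}
The rates are $B_n=1/(\theta+n)$ when $\alpha=0$, and otherwise
\begin{equation}\label{betarates}
B_n\sim\Beta\Big(\frac{1-\alpha}\alpha,\ \frac{\theta+\alpha+n-1}\alpha\Big).
\end{equation}
\end{thm}

\begin{proof}
Take the Pitman--Yor residuals and the stated independent rates. By the formula for beta
moments, both sides of \eqref{dual} equal
\[
\prod_j\prod_{i=1}^{\lambda_j}\frac{\theta+i\alpha+j-1}{\theta+(i-1)\alpha+j}.
\]
So these are the rates of the Pitman--Yor process, and 1 implies 2. Clearly 2 implies 3.

By Lemma \ref{ident} with $k=1$, the pair $(F,q_1)$ in 4 has the law of $(F_1,B_1)$. Given
$B_1$, the law of the later rates and the law of $F_1$ determine each other, by (G1) and the
uniqueness in Theorem \ref{thm1}. So 3 and 4 are equivalent.

Assume 3. Work under the probability measure with density proportional to $1/S_1=1-B_1$, and
write $U=B_1$, $V=B_2$ and $\mathcal B=(B_3,B_4,\ldots)$. Then $U$ is still independent of
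$(V,\mathcal B)$, whose law is unchanged. By Theorem \ref{thm2}(iii), the last two
coordinates of
\[
(1,W_1,W_2)/S_2=\big((1-U)(1-V),\ U(1-V),\ V\big)
\]
are exchangeable given $\mathcal B$. Hence, for all integers $r\ge0$,
\begin{equation}\label{mom}
\E[U^i(1-U)^r]\;\E[V^j(1-V)^{r+i}\mid\mathcal B]\quad\text{is symmetric in }(i,j).
\end{equation}
Put $u_r=\E[U(1-U)^r]/\E[(1-U)^r]$, and define $v_r$ in the same way from the law of $V$ given
$\mathcal B$. These ratios determine the respective laws. The case $(i,j)=(1,0)$ of
\eqref{mom} gives $v_r=u_r/(1+u_r)$. So $V$ is independent of $\mathcal B$. The rates
$B_2,B_3,\ldots$ again define an exchangeable recursion, so by induction all the rates are
independent. If $u_0=0$ they all vanish and $P=H$, which is excluded.

Thus $z_r=1/u_r$ lies in $(1,\infty)$, and $1/v_r=z_r+1$. Direct substitution gives
\[
\frac{\E[U^2(1-U)^r]}{\E[U(1-U)^r]}=\frac{z_{r+1}-z_r+1}{z_{r+1}},\qquad
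\frac{\E[V^2(1-V)^{r+1}]}{\E[V(1-V)^{r+2}]}=\frac{z_{r+2}-z_{r+1}+1}{z_{r+1}} .
\]
These are equal by the case $(i,j)=(2,1)$ of \eqref{mom}. So $z_r=z_0+\kappa r$ for some
$\kappa\ge0$.

If $\kappa=0$, then $B_1=1/(\theta+1)$ and $B_2=1/(\theta+2)$ with $\theta=z_0-1>0$. If
$\kappa>0$, put $a=1/\kappa$. Then $U\sim\Beta(a,az_0-a)$ and $V\sim\Beta(a,az_0)$. Undoing the
change of measure, $B_1\sim\Beta(a,b)$ with $b=az_0-a-1$, which must be positive, and
$B_2\sim\Beta(a,b+a+1)$. In both cases the same argument applies to each consecutive pair of
rates. This gives the stated laws, with $\alpha=1/(1+a)$ and $\theta=\alpha(b-1)$ in the
second case. So 1 holds.
\end{proof}

\subsection{Interpretation: speed of learning and species variety}

The reordering rule favors large reinforcements early. This limits how fast an exchangeable
recursion can move away from $H$, however its rates are randomized.

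\begin{prop}\label{growth}
Let $H$ be non-atomic and let the recursion \eqref{rec} be exchangeable. Then $S_n/n$
converges a.s.\ to a finite limit $w_*\ge0$. Almost surely,
\[
\sup_n\Big(\sum_{i=1}^nB_i-\log n\Big)<\infty,\qquad
K_n\sim\sum_{j=0}^{n-1}\frac1{S_j},\qquad
\frac{K_n}{\log n}\to\frac1{w_*}\in(0,\infty].
\]
\end{prop}

\begin{proof}
By the symmetry of $\nu_2$, $\E[W_2/S_1]=\E[W_1/S_1]\le1$, so $\E[W_2\mid W_1]<\infty$ a.s.
To prove that $S_n/n$ converges, we may condition on $W_1$ and pass to the shifted rates. So
assume that $\E[W_1]<\infty$.

Condition on the unordered pair $\{W_m,W_{m+1}\}=\{u,v\}$ and on all the other reinforcements.
By Theorem \ref{thm2}(iii), the two orders have odds $(S_{m-1}+u):(S_{m-1}+v)$. The
conditional mean of $W_m-W_{m+1}$ is therefore $(u-v)^2/(2S_{m-1}+u+v)\ge0$. Let
$\mathcal G_n$ be generated by the multiset $\{W_1,\ldots,W_n\}$ and by
$W_{n+1},W_{n+2},\ldots$, and put $\bar W_n=(S_n-1)/n$. Then $\E[W_m\mid\mathcal G_n]$ is
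nonincreasing in $m\le n$, so $\E[\bar W_{n-1}\mid\mathcal G_n]\ge\bar W_n$. The backward
submartingale theorem gives a finite limit.

The first assertion follows from $\sum_{i\le n}B_i\le\log S_n$. Given $B$, $K_n$ is a sum of
independent Bernoulli variables with means $1/S_j$, $0\le j<n$. The strong law gives the other
two assertions.
\end{proof}

\section{Examples}

\subsection{Gibbs-type priors and their symmetric tilts}
Gibbs-type priors of negative index have finitely many species. By Theorem \ref{thm1}, those
that are a.s.\ not point masses lie outside our class. Those of index $0$ are Dirichlet
processes with random $\theta$, and they have $W_i=1/\theta$ for all $i$.

Let $0<\alpha<1$ and take the rates \eqref{betarates} with $\theta=0$. They generate the
normalized stable process. A change of variables gives
\begin{equation}\label{nustable}
\nu_n(dw)\propto s_n^{-n/\alpha}\prod_{i=1}^nw_i^{1/\alpha-2}\,dw_i ,
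\end{equation}
which is visibly symmetric. The total mass $T$ of the stable subordinator satisfies
$T^{-\alpha}=\lim n^{-\alpha}K_n$ \cite{Pit03}. By Proposition \ref{growth} and the
monotonicity of $S_n$,
\begin{equation}\label{T}
\alpha T^{-\alpha}=\lim_{n\to\infty}n^{1-\alpha}/S_n\quad\text{a.s.}
\end{equation}
So $T$ is a function of the rates. The Gibbs-type priors of \cite{James} have a density $h(T)$
with respect to the stable prior. Their rates are therefore the stable rates tilted by $h(T)$.
Inserting \eqref{nustable} in \eqref{lik} shows that, a posteriori, the normalized block sums
of the $W_i$ have the Dirichlet law with parameters $(n_j-\alpha)/\alpha$, in agreement with
\cite[Theorem 3.2]{James}.

The only property of $h(T)$ needed for a composition posterior is symmetry.

\begin{prop}\label{tilt}
Let the rates $B$ give an exchangeable recursion with non-atomic $H$. Let $h\ge0$ be a function
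of $(W_i)_{i\ge1}$ that has mean one and is invariant under finite permutations. Then the
rates with law $h\,\PP$ define a prior with posterior \eqref{post}. Functions $h$ that are not
a.s.\ equal give different priors.
\end{prop}

\begin{proof}
The tilt preserves Theorem \ref{thm2}(iii). The last statement is the uniqueness in Theorem
\ref{thm1}.
\end{proof}

For the stable rates, $\E[B_n^p]=O(n^{-p})$ for every $p>0$. Together with \eqref{T}, this gives
$W_n=B_nS_n\to0$ a.s. So $N=\#\{i\ge1:W_i>1\}$ is finite, and we may take $h\propto z^N$ with
$0<z<1$. Now $T$ is a function of $(S_n)_{n\ge2}$. Given this sequence, $N$ is still random on
the event $\{2<S_2<3\}$, because $W_1$ has a positive density on $(0,S_2-1)$. Hence $h$ is not
a function of $T$. By \cite{GP}, every Gibbs-type prior that is absolutely continuous with
respect to the stable prior has a density that is a function of $T$. The tilted prior is thus
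a discrete power law prior with composition posteriors that is not of Gibbs type.

\subsection{A Dirichlet process with one additional atom}
The next family shows that absolute continuity with respect to a Gibbs-type prior is not
enough.

\begin{prop}
Let $\theta,c>0$ and $Z\sim H$, with $H$ non-atomic, and let
$P\mid Z\sim\mathrm{DP}(\theta H+c\,\delta_Z)$. Then $P$ has a composition posterior at every
sample size if and only if $c\ge1$. For $c>1$ its reinforcements are $W_i=1/\theta$, except that
$W_\tau=(1+c)/\theta$ at a single random time $\tau$ with
\[
\PP(\tau=t)=(c-1)\,\frac{\Gamma(\theta+c)}{\Gamma(\theta+1)}\,
\frac{\Gamma(\theta+t)}{\Gamma(\theta+t+c)},\qquad t\ge1 .
\]
\end{prop}

\begin{proof}
Under $\mathrm{DP}(\theta H)$, a size-biased mass is $\Beta(1,\theta)$, and the renormalized
remainder is an independent $\mathrm{DP}(\theta H)$. Hence the prior in the statement has
density proportional to $\sum_xP\{x\}^c$ with respect to $\mathrm{DP}(\theta H)$. For $c=1$ it is
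the Dirichlet process.

Let $c>1$. The stated probabilities sum to one by telescoping. Since
$\PP(\tau=m+1)/\PP(\tau=m)=(\theta+m)/(\theta+m+c)$, condition (iii) of Theorem \ref{thm2} holds.
Given $\tau=t$, the variables $X_1,\ldots,X_t$ are a sample from $\mathrm{DP}(\theta H)$. Given
also these variables, the directing measure of the recursion is
$\mathrm{DP}(\theta H+\sum_{i\le t}\delta_{X_i}+c\,\delta_{X_t})$. With respect to the ordinary
Dirichlet posterior this law has density $P\{X_t\}^c\,(\theta+t)_c/(N_t)_c$. Here
$(x)_c=\Gamma(x+c)/\Gamma(x)$, and $N_t$ is the multiplicity of $X_t$ among $X_1,\ldots,X_t$.
As $\PP(\tau=t)\propto1/(\theta+t)_c$, the directing measure has density, with respect to
$\mathrm{DP}(\theta H)$, proportional to
\[
\E\Big[\sum_{t\ge1}\frac{P\{X_t\}^c}{(N_t)_c}\ \Big|\ P\Big]
=\sum_xP\{x\}^c\sum_{m\ge1}\frac1{(m)_c}.
\]
The equality holds because each atom is drawn for the $m$th time exactly once. So the
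recursion generates the stated prior.

For $c>1$, Remark \ref{rem:cm} now gives
\[
\E[R_g]=\frac{c-1}{\theta+c}\Big(\frac\theta{\theta+1+c}\Big)^g
+\frac{\theta+1}{\theta+c}\Big(\frac\theta{\theta+1}\Big)^g .
\]
By the form of the density, the left side is analytic in $c>0$, so the formula holds for all
$c>0$. For $c<1$ it is the moment sequence of a signed measure on $[0,1]$ with a negative atom.
Such measures are determined by their moments, so Theorem \ref{thm1}(d) fails.
\end{proof}

\begin{rem}
Two questions remain open here. The priors of Theorem \ref{thm1} form a convex set, and we
have not parametrized its extreme points, as \cite{GP} does for the Gibbs class. Nor have we
determined which random rates make \eqref{rec} exchangeable when $H$ has finite support.
\end{rem}

\begin{thebibliography}{99}

\bibitem{Airoldi} E.~M. Airoldi, T.~Costa, F.~Bassetti, F.~Leisen and M.~Guindani (2014).
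Generalized species sampling priors with latent beta reinforcements.
\emph{J. Amer. Statist. Assoc.} \textbf{109}, 1466--1480.

\bibitem{BCL} F.~Bassetti, I.~Crimaldi and F.~Leisen (2010).
Conditionally identically distributed species sampling sequences.
\emph{Adv. in Appl. Probab.} \textbf{42}, 433--459.

\bibitem{BBCS} N.~Berger, C.~Borgs, J.~T. Chayes and A.~Saberi (2014).
Asymptotic behavior and distributional limits of preferential attachment graphs.
\emph{Ann. Probab.} \textbf{42}, 1--40.

\bibitem{BDPR} P.~Berti, E.~Dreassi, L.~Pratelli and P.~Rigo (2021).
A class of models for Bayesian predictive inference.
\emph{Bernoulli} \textbf{27}, 702--726.

\bibitem{BM} D.~Blackwell and J.~B. MacQueen (1973).
Ferguson distributions via P\'olya urn schemes.
\emph{Ann. Statist.} \textbf{1}, 353--355.

\bibitem{DeBlasi} P.~De Blasi, S.~Favaro, A.~Lijoi, R.~H. Mena, I.~Pr\"unster and M.~Ruggiero (2015).
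Are Gibbs-type priors the most natural generalization of the Dirichlet process?
\emph{IEEE Trans. Pattern Anal. Mach. Intell.} \textbf{37}, 212--229.

\bibitem{DGM} R.~Dong, C.~Goldschmidt and J.~B. Martin (2006).
Coagulation--fragmentation duality, Poisson--Dirichlet distributions and random recursive trees.
\emph{Ann. Appl. Probab.} \textbf{16}, 1733--1750.

\bibitem{Ferg} T.~S. Ferguson (1973).
A Bayesian analysis of some nonparametric problems.
\emph{Ann. Statist.} \textbf{1}, 209--230.

\bibitem{FHW} E.~Fong, C.~Holmes and S.~G. Walker (2023).
Martingale posterior distributions.
\emph{J. R. Stat. Soc. Ser. B} \textbf{85}, 1357--1391.

\bibitem{GP} A.~Gnedin and J.~Pitman (2006).
Exchangeable Gibbs partitions and Stirling triangles.
\emph{J. Math. Sci.} \textbf{138}, 5674--5685.

\bibitem{HJL} M.-W. Ho, L.~F. James and J.~W. Lau (2021).
Gibbs partitions, Riemann--Liouville fractional operators, Mittag--Leffler functions, and
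fragmentations derived from stable subordinators.
\emph{J. Appl. Probab.} \textbf{58}, 314--334.

\bibitem{James} L.~F. James (2023).
Posterior distributions of Gibbs-type priors. arXiv:2308.14254.

\bibitem{PPY} M.~Perman, J.~Pitman and M.~Yor (1992).
Size-biased sampling of Poisson point processes and excursions.
\emph{Probab. Theory Related Fields} \textbf{92}, 21--39.

\bibitem{Pit95} J.~Pitman (1995).
Exchangeable and partially exchangeable random partitions.
\emph{Probab. Theory Related Fields} \textbf{102}, 145--158.

\bibitem{Pit96a} J.~Pitman (1996).
Some developments of the Blackwell--MacQueen urn scheme.
In \emph{Statistics, Probability and Game Theory}, IMS Lecture Notes Monogr. Ser.
\textbf{30}, 245--267.

\bibitem{Pit96b} J.~Pitman (1996).
Random discrete distributions invariant under size-biased permutation.
\emph{Adv. in Appl. Probab.} \textbf{28}, 525--539.

\bibitem{Pit03} J.~Pitman (2003).
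Poisson--Kingman partitions.
In \emph{Statistics and Science: A Festschrift for Terry Speed}, IMS Lecture Notes Monogr.
Ser. \textbf{40}, 1--34.

\bibitem{Pit06} J.~Pitman (2006).
\emph{Combinatorial Stochastic Processes}. Lecture Notes in Math. \textbf{1875}, Springer.

\bibitem{PY} J.~Pitman and M.~Yor (1997).
The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator.
\emph{Ann. Probab.} \textbf{25}, 855--900.

\bibitem{SS} H.~Sariev and M.~Savov (2024).
Characterization of exchangeable measure-valued P\'olya urn sequences.
\emph{Electron. J. Probab.} \textbf{29}.

\bibitem{Sen} D.~S\'enizergues (2021).
Geometry of weighted recursive and affine preferential attachment trees.
\emph{Electron. J. Probab.} \textbf{26}.

\end{thebibliography}

\end{document}
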